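# THE ITERATION COST OF CROSSING THE GRADIENT-UNCERTAINTY FLOOR IN SPECTRAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the gradient of a $\beta$-smooth objective on $d\times k$ matrices, $d\ge k$, is observed with adversarial Frobenius error $\delta$. Spectral clipping reaches any fixed multiple above one of the nuclear-norm stationarity level $\sqrt k\,\delta$ in $O(N)$ iterations, where $N=\beta\Delta/\delta^2$ and $\Delta$ is the initial gap. How many iterates are needed before one of them falls below this floor? We show that the answer is $N^{\Theta(dk)}$ for gradient-only algorithms, at fixed dimensions and large $N$, whenever $16\mid k$ or $d\ge5k$. Exhaustive search is therefore optimal up to an absolute factor in the exponent. The lower bound allows randomization and any finite number of queries. Its constant is small, but it does not shrink as the target approaches the floor. Convex problems behave differently. If the objective is convex and the observations are gradients of a smooth convex surrogate, the exponent for targets between $\sqrt r\,\delta$ and $\sqrt{r+1}\,\delta$ lies between $(k-r)(d-r)$ and $(k-r)d$. Just below the floor it is at most $d$.

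## 1 INTRODUCTION

An optimizer that receives inaccurate gradients eventually stops making certifiable progress. For spectral methods, *A Second-Order Complexity Theory for Spectral Optimization* (Anonymous, 2027) locates this point exactly. After $T$ steps of calibrated clipping,

$$\min_{t<T}\|\nabla f(W_t)\|_*\le\sqrt{2\beta\Delta/T}+\sqrt k\,\delta, \tag{1}$$

and no algorithm can guarantee less than $\sqrt k\,\delta$ at a single returned point.

The left side of (1) concerns the best iterate, and this can fall below the floor. An algorithm may visit a good point without recognizing it. The same paper shows that an improvement by a fraction $\epsilon$ needs at least $\frac23e^{k\epsilon^2/2}$ iterates. That bound does not depend on $N=\beta\Delta/\delta^2$, and it gives no restriction for small $\epsilon$. It leaves open whether a constant factor of extra exploration removes the floor. We therefore ask: *how does the number of iterates needed to pass below the uncertainty floor grow with $N$?*

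There is a reason to expect a small improvement to be cheap. A matrix of Frobenius norm $\delta$ has nuclear norm $\sqrt k\,\delta$ only if all its singular values are equal. Making one column of the gradient vanish should lower the floor to $\sqrt{k-1}\,\delta$, and this calls for a search over only $d$ of the $dk$ coordinates. We prove that this strategy works in a convex setting and that nothing comparable works in general. Our contributions are the following.

- We prove a *lower bound of $N^{cdk}$ iterates* for smooth nonconvex objectives, with $c>0$ absolute (Theorem 1). It holds at fixed dimensions with $16\mid k$ or $d\ge5k$, for large $N$ and all targets up to $(\sqrt k-N^{-1/22})\delta$. For a fixed target, grid search uses $O(N^{dk})$ iterates.
- We bound the *exponent for convex objectives with convex surrogates* between consecutive levels $\sqrt r\,\delta$ (Theorem 2). It is at most $d$ just below the floor, so the two settings are separated for large $k$.
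- We identify the *mechanism behind the separation* (Section 4). An error field that is not a gradient can hide gradients of Frobenius norm larger than $\delta$. The surplus compensates for the singular values that a search manages to remove.

### 1.1 Comparison with related work

**Uncertainty floors.** The closest results are Theorem 8 and Appendix F.6 of Anonymous (2027), whose best-iterate criterion we adopt. They use $2^k$ quadratics, so their bounds never exceed $2^k$. They permit exact Hessian queries, which ours do not. Devolder et al. (2014) and Ajalloeian & Stich (2020) analyze convergence to an error-dependent level. Shyam & Bullins (2026) prove lower bounds for zero-respecting algorithms with biased derivatives, at targets above the bias.

**Stationarity in fixed dimension.** Hiding a minimizer at the end of a descending path is an established technique (Vavasis, 1993; Hollender & Zampetakis, 2023; Ou et al., 2026). Those works use exact oracles, so gradient descent caps their bounds at the analogue of $N$. Our valley is public, and the gradient error conceals which direction along it is downhill.

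**Lists of candidates.** Diakonikolas et al. (2024) study list-decodable optimization under stochastic noise that is independent of the query point. Our errors are bounded, deterministic, and depend on the query point.

**Tools.** We use quadratic smoothing of support functions (Nesterov, 2005), the classical doubling construction of Hurwitz–Radon theory, and sets of positive reach (Federer, 1959). Excluding critical points of a distance function by an outward vector field follows Grove & Shiohama (1977).

## 2 Best-iterate complexity below the floor

**Notation and information model.** Let $\mathbb M=\mathbb R^{d\times k}$ with $d\ge k$. We write $|\cdot|$ for the Frobenius or Euclidean norm. An objective is a differentiable function with

$$\|\nabla f(W)-\nabla f(W')\|_*\le\beta\|W-W'\|_{\rm op},\qquad f(0)-\inf f\le\Delta.$$

These conditions imply the assumptions behind (1). An oracle is a map $H:\mathbb M\to\mathbb M$ with $|H-\nabla f|\le\delta$ everywhere. A randomized algorithm makes finitely many adaptive queries to $H$ and lists points $W_1,\dots,W_T$. Only the listed points are counted.

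Let $T(\theta,N)$ be the least $T$ for which some algorithm achieves

$$\min_{t\le T}\|\nabla f(W_t)\|_*\le\theta\delta$$

with probability at least $2/3$ for every objective and oracle. The rescaling $(\beta/\delta^2)f(\delta W/\beta)$ shows that $\beta,\Delta,\delta$ enter only through $N=\beta\Delta/\delta^2$. Constants $c,C$ are absolute. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and $k$.

**Theorem 1 (Crossing the floor).** *There is an absolute constant $c>0$ with the following property. Suppose $16\mid k$ or $d\ge5k$. For all $N\ge N_0(d,k)$ and $0<\theta\le\sqrt k-N^{-1/22}$,*

$$N^{cdk}\le T(\theta,N)\le(1+8N/\theta^2)^{dk}. \tag{2}$$

*The hard objectives are $C^\infty$ and share one $C^\infty$ oracle, which may be revealed in full to the algorithm.*

*Proof idea.* Public walls confine all small gradients to a thin valley shaped like a tree with $N^{cdk}$ leaves. The objective slopes toward one hidden leaf. Across the valley we add a convex potential with a hidden center. Its gradient has full size unless a constant fraction of the singular values of the displacement nearly vanish, a condition of codimension at least $cdk$. A successful iterate must find the leaf or meet this condition. Section 4 explains why the oracle can conceal the added potential, and Appendix E gives the proof. □

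**Width of the transition.** At $\theta=\sqrt k+N^{-1/22}$, inequality (1) gives $T\le\lceil2N^{12/11}\rceil$. At $\theta=\sqrt k-N^{-1/22}$, Theorem 1 gives $T\ge N^{cdk}$. For large matrices, the exponent thus jumps inside a window whose width tends to zero.

**Scope.** For other shapes with $k\ge16$, restricting to $k'=16\lfloor k/16\rfloor$ columns gives (2), with $c/2$ in place of $c$, for $\theta\le\sqrt{k'}-N^{-1/22}$. We have not optimized $c$, and our $N_0$ is at least exponential in $dk$. The theorem describes asymptotic growth and does not give useful numerical bounds at training scales.

## 3 A smaller exponent for convex objectives

Define $T_{\rm cvx}(\theta,N)$ in the same way, but require that $f$ is convex and that $H$ is the gradient of a convex $\beta$-smooth function. The quadratic instances of Anonymous (2027) have this form.

**Theorem 2 (Convex objectives and surrogates).** *Fix $d\ge k$, an integer $0\le r<k$, and $\sqrt r<\theta<\sqrt{r+1}$. As $N\to\infty$, with constants also depending on $\theta$,*

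$$\Omega\big(N^{(k-r)(d-r)}\big)\le T_{\rm cvx}(\theta,N)\le O\big(N^{(k-r)d}\big).$$

*Proof idea.* Setting $r$ columns of a regularized observation to zero defines a known surface of dimension $(k-r)d$. Monotonicity bounds its covering number. A fixed-point argument finds a point on it where the other columns of the true gradient nearly vanish. The lower bound hides a translate of the variety of matrices of rank at most $r$. See Appendix B.2. □

For square matrices, the convex lower bound has exponent of order $\epsilon^2k^2$ at a fraction $\epsilon$ below the floor, and exponent one just below it. The upper bound shows that no convex instance of this kind can raise the latter exponent above $k$. Theorem 1 therefore needs a different construction.

## 4 Recentering the gradient error

Suppose two indistinguishable objectives have opposite gradients of norm $\delta$ at some point. Then the oracle must answer zero there, and no error budget remains. This situation cannot be avoided everywhere. The next lemma arranges that budget reappears at a quadratic rate away from such points.

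Let $\Pi$ be projection onto the unit disc of $\mathbb R^2$. Below, $\alpha\xi$ will be the hidden slope along the valley and $t$ a displacement in two auxiliary coordinates.

**Lemma 3 (A common center).** *Let $0<\alpha_0\le\alpha\le1/2$, $\bar\alpha=\sqrt{1-\alpha^2}$, and $c_1=\alpha_0^2/128$. For $t,\xi\in\mathbb R^2$ with $|t|\le6$ and $|\xi|\le1$, put*

$$G=\big(\bar\alpha\,\Pi(t-\xi),\ \alpha\xi\big),\qquad \bar G=\frac{\alpha_0^2}{16}\Big(\frac t{\bar\alpha},\ \frac{\mu t}{\alpha}\Big),\qquad\mu=\frac1{1+|t|/2}.$$

*Then $|G|\le1$ and $|G-\bar G|^2\le|G|^2-c_1|t|^2$.*

*Proof.* The first claim is immediate. With $v=\Pi(t-\xi)$, we have $t-\xi=(1+\nu)v$ for some $0\le\nu\le|t|$. Hence

$$v+\mu\xi=\mu t+\mu(|t|/2-\nu)v,\qquad\langle v+\mu\xi,t\rangle\ge\mu|t|^2/2\ge|t|^2/8.$$

Thus $2\langle G,\bar G\rangle\ge\alpha_0^2|t|^2/64$, while $|\bar G|^2\le\alpha_0^2|t|^2/128$. □

The center $\bar G$ does not depend on $\xi$. An oracle of error one that answers $\bar G$ can therefore also hide an orthogonal component that raises the squared gradient norm to $1+c_1|t|^2$. For $|\xi|=1$, this component has squared size $\omega^2=O(|t|)$.

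We let the squared singular values of this component exceed their mean by a small fixed fraction $\zeta$. This slack is what makes its exceptional set have large codimension. Lemma 6 shows that the relative loss in nuclear norm is only $O(\zeta\omega^4)=O(\zeta|t|^2)$, which the surplus covers.

## 5 Conclusion

For the shapes in Theorem 1, the floor $\sqrt k\,\delta$ separates a linear iteration count from one whose exponent is proportional to the number of parameters. With a convex objective and surrogate, the first improvement has exponent at most $d$. Three questions remain open: the best constant $c$, the range just below the floor for the remaining shapes, and whether Theorem 1 holds when $H$ must be the gradient of a nonconvex surrogate.

## A Overview

Appendix B introduces a clipped potential, proves Theorem 2, and gives the upper bound in (2). Appendix C contains the matrix algebra and Appendix D builds the valley. Appendix E combines them to prove the lower bound in (2).

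## B The clipped potential and the convex case

### B.1 A potential with a hidden center

For $\ell\ge\kappa$, real $0<\rho\le\kappa$, and $\gamma>0$, define on $\mathbb R^{\ell\times\kappa}$

$$\mathcal K=\{D:|D|\le1,\ \rho\|D\|_{\rm op}^2\le1\},\qquad\Psi(V)=\max_{D\in\mathcal K}\Big\{\langle V,D\rangle-\frac\gamma2|D|^2\Big\}.$$

The function $\Psi$ is convex, and $0\le\Psi(V)\le|V|$. Its gradient is the projection of $V/\gamma$ onto $\mathcal K$. Hence $\nabla\Psi$ is $1/\gamma$-Lipschitz and $\langle\nabla\Psi(V),V\rangle\ge0$.

**Lemma 4.** *Let $r=\lceil\rho\rceil-1$, and let $V_0$ be uniform in the centered Frobenius ball of radius $R\ge\gamma$. Uniformly in $V$, with a constant depending only on $\ell,\kappa,\rho$,*

$$\Pr\big(|\nabla\Psi(V-V_0)|<1\big)=O\big((\gamma/R)^{(\ell-r)(\kappa-r)}\big).$$

*Proof.* On this event the Frobenius constraint is inactive, so the projection clips the singular values of $(V-V_0)/\gamma$ at $\rho^{-1/2}$. Fewer than $\rho$ of them are clipped, since the result has norm below one. Thus $V_0$ is within $O(\gamma)$ of a translate of the variety of matrices of rank at most $r$. This variety has codimension $e=(\ell-r)(\kappa-r)$.

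Wongkew (1993) proves that the $\gamma$-neighborhood of a real variety of codimension $e$ fills an $O((\gamma/R)^e)$ fraction of any ball of radius $R\ge\gamma$. The constant depends only on the degree and the ambient dimension. □

### B.2 Proof of Theorem 2

Normalize $\beta=\delta=1$ and $\Delta=N$.

*Lower bound.* Take $\Psi$ on $\mathbb M$ with $\rho=r+1$, $\gamma=k$, and $R=N$. The objectives $\Psi(W-V_0)$ are admissible and share the oracle $H=0$. If $D\in\mathcal K$ and $|D|=1$, then $\|D\|_*\ge1/\|D\|_{\rm op}\ge\sqrt{r+1}>\theta$. The listed points are independent of $V_0$, so Lemma 4 and a union bound give the claim.

*Upper bound.* Fix a small $\epsilon>0$ depending on $\theta$ and $k$, and put $\mu=\epsilon^2/N$. Write $W=(x,y)$, where $y$ consists of the last $r$ columns, and set

$$U(W)=H(W)+\mu(\epsilon^2x,y).$$

This observable map is $2$-Lipschitz and $\mu\epsilon^2$-strongly monotone. The continuous field $(\nabla_xf+\mu\epsilon^2x,\ H_y+\mu y)$ is within one of $U$, so it points outward on a large sphere. By Brouwer's theorem it has a zero $W^*$.

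Convexity gives $\langle\nabla f(W^*),W^*\rangle\ge f(W^*)-f(0)\ge-N$. Substituting the equations for $W^*$ turns this into

$$\epsilon^{-2}|\nabla_xf|^2+\langle\nabla_yf,H_y\rangle\le\epsilon^2.$$

Together with $|\nabla_yf-H_y|\le1$, this yields

$$|\nabla_yf|^2+|H_y|^2+2\epsilon^{-2}|\nabla_xf|^2\le1+2\epsilon^2.$$

Hence $\|\nabla f(W^*)\|_*\le\sqrt r+2\sqrt k\,\epsilon$ and $|W^*|\le2N/\epsilon^3$. Also $U_y(W^*)=0$ and $|U_x(W^*)|\le1$.

Query a finite $\mu$-net of the ball of radius $2N/\epsilon^3$. Keep the points with $|U_y|\le2\mu$ and $|U_x|\le2$, and list a maximal $\epsilon$-separated subset of them. Some listed point is within $2\epsilon$ of $W^*$, and it succeeds when $\epsilon$ is small.

The permitted values of $U$ are covered by $O(N^{(k-r)d})$ balls of radius $\mu$. By strong monotonicity, the preimage of each ball has diameter at most $2/\epsilon^2$, so it contains $O(1)$ listed points. □

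### B.3 Grid search

With the same normalization, let $W^*$ minimize $f(W)+\frac\theta2\|W\|_{\rm op}$. Then $\|W^*\|_{\rm op}\le2N/\theta$ and $\|\nabla f(W^*)\|_*\le\theta/2$. A spectral-norm $\theta/2$-net of this ball therefore contains a successful point. The volume bound provides such a net with at most $(1+8N/\theta^2)^{dk}$ points. □

## C Matrix frames

### C.1 A doubling map

For $x\in\mathbb R^2$ and a matrix $V$ with $n$ columns, we use one of two linear isometries:

$$\mathcal D(x,V)=\begin{pmatrix}x_1I_n/\sqrt n\\x_2I_n/\sqrt n\\V\end{pmatrix}\quad\text{or}\quad\mathcal D(x,V)=\frac12\begin{pmatrix}R_x\otimes I_n/\sqrt n&-I_2\otimes V^\top\\I_2\otimes V&R_x^\top\otimes I_n/\sqrt n\end{pmatrix},$$

where $R_x=\left(\begin{smallmatrix}x_1&-x_2\\x_2&x_1\end{smallmatrix}\right)$ and $V$ is square in the second form.

If $d\ge5k$, use the first form and put $(\ell,\kappa)=(d-4k,k)$. Otherwise $16\mid k$. In that case use the second form, put $\ell=\kappa=k/16$, and work in the top $k$ rows of $\mathbb M$. In both cases $\ell\ge\kappa$ and $\ell\kappa\ge dk/1280$.

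Call the eigenvalue distribution of $nV^\top V$ the *normalized spectrum* of $V$. Its mean is $|V|^2$. Block multiplication shows the following.

- **(P1)** The normalized spectrum of $\mathcal D(x,V)$ is that of $V$ shifted by $|x|^2$.
- **(P2)** For $A=\mathcal D(x,0)$ and $Y=\mathcal D(0,V)$, the matrix $A^\top Y$ is skew-symmetric and commutes with $Y^\top Y$.

For the commutation, note that $A^\top Y=0$ in the first form. In the second form, $(A^\top Y)^2$ is a nonzero multiple of $Y^\top Y$ when $x\ne0$.

Let $\mathbb V=\mathbb R^{\ell\times\kappa}$, and let $\mathbb Y$ be the full matrix space containing $\mathcal D(\mathbb R^2\times\mathbb V)$. A second application of $\mathcal D$ identifies $\mathbb E=\mathbb R^2\times\mathbb Y$ with a subspace of $\mathbb M$.

A *frame* $(e_1,e_2,\iota)$ describes a map $x_1e_1+x_2e_2+\iota V=O_1\mathcal D(x,V)O_2$ into $\mathbb Y$, with $O_1,O_2$ orthogonal. We also allow $e_1$ and $e_2$ to be interchanged.

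**Lemma 5 (Branching directions).**

*(a) There are $B\ge e^{\ell\kappa/24}$ matrices $U_1,\dots,U_B\in\mathbb V$ with $\kappa U_i^\top U_i=I$ and $\langle U_i,U_{i'}\rangle\le1/2$ for $i\ne i'$.*

*(b) From every frame and for every $i$, there starts a smooth path of frames whose first two vectors are $\cos\vartheta\,e_1+\sin\vartheta\,\iota U_i$ and $e_2$.*

*Proof.* (a) Write a standard Gaussian matrix in polar form as $\sqrt\kappa\,UP$. Here $U$ is uniform subject to $\kappa U^\top U=I$ and is independent of $P$. The mean of $P$ is $m_1I$ for a scalar $m_1$. A random singular value has second moment $\ell$ and fourth moment $\ell(\ell+\kappa+1)\le3\ell^2$, so Hölder's inequality gives $m_1^2\ge\ell/3$.

By conditional Jensen, $m_1\sqrt\kappa\langle U,U_0\rangle$ is $1$-sub-Gaussian for each unit $U_0$. Hence $\Pr(\langle U,U_0\rangle>1/2)\le e^{-\ell\kappa/24}$. A maximal family with pairwise inner products at most $1/2$ has the required size.

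(b) Put $e'=\iota U_i$, and let $n$ be its number of columns. In the first form, $e_1,e_2,e'$ have orthogonal column spaces. Multiply on the left by $\exp(\vartheta n(e'e_1^\top-e_1e'^\top))$.

In the second form, (P1) shows that every unit combination of $\sqrt n\,e_1,\sqrt n\,e_2,\sqrt n\,e'$ is orthogonal. After a left multiplication, assume $\sqrt n\,e_2=I$. Then $e_1$ and $e'$ are skew and anticommute. The skew matrix $K=ne_1e'$ satisfies $K^2=-I$ and $Ke_1=-e_1K=e'$. Conjugation by $e^{\vartheta K/2}$ gives the path. □

### C.2 A fourth-order loss in nuclear norm

On $\mathbb M$, write $\|X\|=\|X\|_*/\sqrt k$. Its dual norm is $\|X\|_\infty=\sqrt k\|X\|_{\rm op}$.

**Lemma 6.** *Fix a frame, and let $X=(A,\ q+\omega\iota D)\in\mathbb E$ be nonzero, where $q\in\operatorname{span}(e_1,e_2)$, $|D|=1$, and $\kappa\|D\|_{\rm op}^2\le1+\zeta$. For every $Z\in\mathbb E$,*

$$\|X+Z\|\ge\frac{|X|^2+\langle X,Z\rangle}{|X|+\mathrm{err}} \tag{3}$$

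*with $\mathrm{err}=\zeta\omega^2/(2|X|)$. If $|A|^2>\zeta\omega^2$, then (3) also holds with $\mathrm{err}=\zeta\omega^4/(2|A|^3)$.*

*Proof.* Regard $A$ and $Y=q+\omega\iota D$ as elements of $\mathbb M$. By (P1), $\Theta=kY^\top Y-|Y|^2I$ has eigenvalues in $[-\omega^2,\zeta\omega^2]$ with mean zero. Their mean square is therefore at most $\zeta\omega^4$. Since $kX^\top X=|X|^2I+\Theta$, we have $\|X\|_\infty\le|X|+\zeta\omega^2/(2|X|)$. Pairing $X+Z$ with $X$ proves the first claim.

For the second, let $Q=(I-\Theta/|A|^2)^{1/2}$ and $X'=AQ+Y$. By (P2) the cross terms cancel, so $kX'^\top X'=|X|^2I$. Put $\bar Q=\operatorname{tr}Q/k$. The inequalities $1+x/2-x^2/2\le\sqrt{1+x}\le1+x/2$ give

$$0\le1-\bar Q\le\zeta\omega^4/(2|A|^4).$$

For $(A',Y')\in\mathbb E$, the matrix $A^\top Y'$ is skew, and the symmetric part of $A^\top A'$ is $\langle A,A'\rangle I/k$. Hence $AQ$ projects onto $\mathbb E$ as $\bar QA$. The matrix $X'+(1-\bar Q)A$ therefore projects to $X$ and has dual norm at most $|X|+(1-\bar Q)|A|$. Pair it with $X+Z$. □

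## D A branching valley

Fix $\lambda=10^{-4}$ and $\Lambda=100$. Let $J$ be large in terms of $d,k$, and put $\eta=\lambda^J$ and $w=\eta^2$.

### D.1 The surface

We build a surface $S\subset\mathbb Y$ from *limbs* of generations $0,\dots,J$. The root is a flat convex strip in the plane of a frame. It has center $o=0$, half-length one along $e_1$, half-width $w$ along $e_2$, and smoothly rounded ends.

A limb of generation $j\ge1$ has a base point $o$, an initial frame, and an index $i$. It is the set

$$\{o+u_1e_1+h(u_1)\,\iota U_i+u_2e_2:\ 0\le u_1\le\lambda^j,\ |u_2|\le b(u_1)\}.$$

The bend $h(u)=wh_0(u/w)$ comes from a fixed smooth $h_0$. It vanishes on $(-\infty,10]$, has slope one on $[100,\infty)$, and satisfies $0\le uh_0''(u)\le1/2$. Such a function exists because $\ln10>2$. For the root, set $h=0$.

The half-width $b$ is nonincreasing. It falls from $2w$ to $w$ on $[0,w]$, stays equal to $w$ until $\lambda^j-w$, and then falls to zero. Both transitions are fixed profiles scaled by $w$, chosen so that $\partial S$ is smooth.

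Carry the frame along the limb by Lemma 5(b), with $\vartheta=\arctan h'(u_1)$. Its first two vectors span the tangent plane. For $u_1\ge100w$ it is a constant frame $(\bar e_1,e_2,\bar\iota)$.

If $j<J$, attach $B$ children at equally spaced points of the edge $u_2=w$, $\lambda^j/2\le u_1\le3\lambda^j/4$. They have initial frame $(e_2,\bar e_1,\bar\iota)$ and indices $1,\dots,B$. Their spacing is at least $\eta/(4B)$, which is much larger than $w$.

**Lemma 7 (Geometry).** *The set $S$ is an embedded smooth disc with flat induced metric. Any $p,p'\in S$ are joined in $S$ by a path of length at most $C|p-p'|$. Within distance $cw$ of $S$, the nearest-point map $\pi$ is well defined and $2$-Lipschitz, and*

$$\langle p'-\pi y,\ y-\pi y\rangle\le C|y-\pi y|\,|p'-\pi y|^2/w\qquad(p'\in S). \tag{4}$$

*Proof.* Let $Q$ be a child of a limb $P$ of generation $j$. Within distance $\lambda^j/5$ of the base of $Q$, the parent coincides with the flat strip

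$$\{o+x_1e_1+x_2e_2:-2w\le x_1\le0\}, \tag{5}$$

written in the initial frame of $Q$. We record three facts.

(i) A point of $Q$ with first coordinate $u_1$ has distance at least $u_1$ from $P$. The curve with constant $u_2$ joins it to $P$ within length $2u_1$.

(ii) Summing (i) over generations, each point of a proper descendant of $Q$ is joined within length $4\lambda^{j+2}$ to a point of $Q$ with $u_1\ge0.4\lambda^{j+1}$.

(iii) For points on two different children of $P$, the vector $p-p'$ is within $Cw$ of

$$(o-o')+(u_1-u_1')e_1+\iota(u_1U_i-u_1'U_{i'}).$$

These three terms are orthogonal. The first is much longer than $w$, and the third has length at least $(u_1+u_1')/2$. Hence $|p-p'|\ge(u_1+u_1')/4$.

The displacement in (ii) is at most $10\lambda u_1$. It follows that a point $p$ on any proper descendant of $P$ is joined to $P$ within length $3\operatorname{dist}(p,P)$. It also follows that

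$$\operatorname{dist}(p,P)\le20|p-p'| \tag{6}$$

when $p$ and $p'$ lie in the subtrees of different children of $P$. Two points of one limb are joined within three times their distance. Passing through the last common ancestor proves the path bound and shows that $S$ is embedded. Each limb lies in a cylinder over a curve, so the metric is flat.

By the path bound, a ball of radius $cw$ meets $S$ inside one patch of intrinsic diameter at most $w$. After magnification by $1/w$, such patches are congruent to parts of finitely many fixed smooth surfaces with boundary. Nearest points are therefore unique within distance $cw$.

Finally, suppose nearest points to a closed set are unique within distance $\rho$. Then $\pi$ is $2$-Lipschitz within distance $\rho/2$, and (4) holds with $1/(2\rho)$ in place of $C/w$ (Federer, 1959, Theorem 4.8). □

Write $\iota_p$ for the third component of the frame at $p$. Its range is normal to $S$. Parallel transport in the flat disc gives isometries $\tau_p:T_pS\to\mathbb R^2$. Both $\iota_p$ and $\tau_p$ are $O(1/w)$-Lipschitz in $p$.

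### D.2 Slopes of a common magnitude

Let $\mathcal Z$ contain the point $(u_1,u_2)=(\eta/2,0)$ of each limb of generation $J$. It has $B^J$ elements.

**Lemma 8 (Hidden slopes).** *There are an absolute constant $\alpha_0>0$, a $C/w$-Lipschitz function $\alpha:S\to[\alpha_0,1/2]$, and functions $\phi_z:S\to[0,1]$ for $z\in\mathcal Z$, with these properties.*

1. *$\phi_z$ is $1/4$-Lipschitz for the ambient distance, and its tangential gradient $q_z$ is $C/w$-Lipschitz.*
2. *$|q_z(p)|\le\alpha(p)$. At each $p$, equality fails for at most one $z$.*
3. *$\langle q_z(\pi y),y-\pi y\rangle\ge0$ within distance $cw$ of $S$.*

*Proof.* Let $wx$ denote intrinsic distance to $\partial S$. For $x\le c$, the function $x$ is smooth and its Laplacian is bounded by $C/w^2$. Put $\psi=C'\exp(-1/(c'-x))$ where $x<c'$, and $\psi=0$ elsewhere.

For small $c'$, the second derivative of this profile dominates its first, so $\psi$ is subharmonic. For large $C'$, its outward derivative exceeds the absolute geodesic curvature of $\partial S$. Both constants are absolute. The metric $e^{2\psi}ds^2$ thus has curvature in $[-C/w^2,0]$ and strictly convex boundary.

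A compact simply connected surface with nonpositive curvature and strictly convex boundary is *simple*: any two points are joined by a unique geodesic, which depends smoothly on them (Paternain et al., 2023, Chapter 3). The distance $\mathsf d_z$ from $z$ in this metric is therefore smooth away from $z$. It has unit gradient and nonnegative outward derivative on $\partial S$. Hessian comparison bounds its Hessian by $1/\mathsf d_z+C/w$.

Let $\operatorname{hub}(x)$ equal $|x|^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. Set

$$\phi_z=\alpha_0w\operatorname{hub}(\mathsf d_z/w),\qquad\alpha=\alpha_0e^\psi.$$

For small $\alpha_0$, the stated ranges and property 1 follow from Lemma 7, the Hessian bound, and $|\nabla\psi|\le C/w$. Property 2 holds because the discs $\{\mathsf d_z<w\}$ are disjoint. For property 3, the tangential part of $y-\pi y$ vanishes at interior points and is an outward normal to $\partial S$ at boundary points. □

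### D.3 A wall without critical points

Put $\varrho(y)=\operatorname{dist}(y,S)$ and $d_P(y)=\operatorname{dist}(y,P)$. With $j(P)$ the generation of $P$, define

$$\Gamma(y)=\min_P\Lambda^{j(P)}d_P(y).$$

Then $\varrho\le\Gamma\le\varrho/\eta$, and $\Gamma$ is $1/\eta$-Lipschitz. Wherever it is differentiable off $S$,

$$\nabla\Gamma(y)=\Lambda^{j(P)}\frac{y-p'}{|y-p'|} \tag{7}$$

for any minimizing limb $P$ and nearest point $p'\in P$.

**Lemma 9 (An outward direction).** *For each $y\notin S$ there is a $2$-Lipschitz vector field $E$ with $|E(y)|\le C(1+\varrho(y))$ such that*

$$\langle\nabla\Gamma(y'),E(y')\rangle\ge\Gamma(y')/2$$

*for almost every $y'$ with $|y'-y|\le\eta\varrho(y)/2$.*

*Proof.* Call $P$ *active* if $\Lambda^{j(P)}d_P(y)\le2\Gamma(y)$. Every limb that minimizes at such a $y'$ is active. We first show that the active limbs are a single limb or a parent and one child. All distances in the next two paragraphs are evaluated at $y$.

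Suppose two active limbs lie in the subtrees of different children of $P$, with $j=j(P)$. Both are within $2\Gamma\Lambda^{-j-1}$ of $y$. By (6), $d_P\le82\,\Gamma\Lambda^{-j-1}<\Gamma\Lambda^{-j}$. This contradicts the definition of $\Gamma$.

Suppose next that $P$ and $Q'$ are active, where $Q'$ is a proper descendant of a child $Q$ of $P$. Then $d_{Q'}\le2\Lambda^{-2}d_P$. Facts (i) and (ii) give $d_P\ge\lambda^{j+1}/3$ and

$$d_Q\le d_{Q'}+4\lambda^{j+2}\le(2\Lambda^{-2}+12\lambda)d_P<d_P/(2\Lambda).$$

Thus $\Lambda^{j+1}d_Q<\Gamma$, again a contradiction.

Let $Q$ be the youngest active limb. In its initial frame, with $u_1=\langle y'-o,e_1\rangle$, put

$$E(y')=y'-o+\big(u_1h'(u_1)-h(u_1)\big)\iota U_i.$$

The last term is $1/2$-Lipschitz and has length at most $(u_1)_+/2$. On $Q$, the field $E$ generates the dilation of the coordinates $(u_1,u_2)$, and contractions preserve $Q$. A nearest point $p'\in Q$ to $y'$ therefore satisfies $\langle y'-p',E(p')\rangle\ge0$. Consequently,

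$$\langle y'-p',E(y')\rangle\ge|y'-p'|^2/2. \tag{8}$$

Suppose the parent $P$, of generation $j$, is also active. Then $d_Q\le2d_P/\Lambda$ and $d_P\le d_Q+2\lambda^{j+1}$ at $y$, so $|y'-o|\le3\lambda^{j+1}$. The nearest point $p'\in P$ is thus the projection of $y'$ onto the convex strip (5), which contains $o$. It follows that $\langle y'-p',y'-o\rangle\ge|y'-p'|^2$ and $(u_1)_+\le|y'-p'|$. So (8) holds for $P$ too, and (7) finishes the proof. □

## E Proof of the lower bound in Theorem 1

**Step 1: The objectives.** We use the scales

$$w=\eta^2,\quad s=\eta^5,\quad s'=\eta^7,\quad R=\eta^8,\quad\gamma=\eta^9,\quad\sigma=\eta^{10}.$$

Take $\alpha_0$ from Lemma 8 and $c_1$ from Lemma 3, and set $\zeta=c_1/300$. Let $\Psi$ be the potential on $\mathbb V$ with parameters $\rho=\kappa/(1+\zeta)$ and $\gamma$. The hidden data are a uniform $z\in\mathcal Z$ and an independent $V_0$, uniform in the ball of radius $R$ in $\mathbb V$.

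For $W=(a,y)\in\mathbb E$, put $t=a/s$. Near $S$, write $p=\pi y$ and $n=y-p$, and evaluate $q=q_z$, $\alpha$, $\bar\alpha$, $\iota$ and $\tau$ at $p$. Define

$$\xi=\tau q/\alpha,\qquad v=\Pi(t-\xi),\qquad G=(\bar\alpha v,q),\qquad\omega=\big(1+\eta+c_1|t|^2-|G|^2\big)^{1/2}.$$

The objective has three terms. On $\mathcal N=\{|a|\le6s,\ \varrho\le s\}$, the first is

$$F_1=\phi_z(p)+\langle q,n\rangle+s\bar\alpha\operatorname{hub}(t-\xi)\ge0.$$

The differential of $\phi_z(p)+\langle q,n\rangle$ is $\langle q,dy\rangle+\langle dq,n\rangle$. Hence this formula has gradient $G+O(s/w)$ almost everywhere on $\{|a|,\varrho\le30s\}$.

It follows that $F_1$ is $L$-Lipschitz on $\mathcal N$ with $L=1+O(\eta)$. For points at most $20s$ apart, integrate along the segment between them. For other pairs, Lemma 8 bounds the difference by $|W-W'|/4+9s\le|W-W'|$. Extend $F_1$ to $\mathbb E$ by the formula $\inf_{W'\in\mathcal N}\{F_1(W')+L|W-W'|\}$, which is nonnegative and $L$-Lipschitz.

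Let $\chi:\mathbb E\to[0,1]$ be an $O(1/s)$-Lipschitz cutoff supported inside $\mathcal N$ and equal to one on $\{|a|\le4s,\ \varrho\le s/2\}$. The second term is

$$F_2=\chi\,\omega\min\{\Psi(\iota^*n-V_0),\,4s'\}.$$

Since $\omega^2\ge\eta$, the factor $\chi\omega$ has gradient $O(\eta^{-1/2}/s)$. Since $\iota^*$ annihilates tangent vectors, the differential of $\iota^*n$ is $\iota^*dy+O(s/w)$. Therefore, almost everywhere on $\mathcal N$,

$$\nabla F_2=\chi'\,(0,\omega\iota D)+O(\eta),\qquad D=\nabla\Psi(\iota^*n-V_0),$$

where $\chi'$ equals $\chi$ or $0$.

The third term is public. With $M=6\sqrt k$, it is

$$F_3=M\Big[(|a|-2s)_++\min\{(\varrho-s')_+,\,s\}+s^{-2}(\Gamma-s/2)_+\Big].$$

Let $f$ be the convolution of $F=F_1+F_2+F_3$ with a standard mollifier of radius $\sigma$. Extend it to $\mathbb M$ through orthogonal projection onto $\mathbb E$. Then $f\ge0$ and $f(0)=O(1)$. The function $F$ is $O(\eta^{-11})$-Lipschitz, so $f$ is admissible with $\Delta=O(1)$ and $\beta=O(\eta^{-21})$.

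**Step 2: A common oracle.** On $\mathcal N$, let $\bar G$ be the center from Lemma 3, with its second component carried to $T_pS$ by $\tau^{-1}$. Put $\bar G=0$ elsewhere. Let $H$ be the mollification of $\nabla F_3+\bar G$, extended to $\mathbb M$ in the same way. It does not depend on $z$ or $V_0$.

The vector $(0,\iota D)$ is orthogonal to $G$ and $\bar G$. On $\mathcal N$, Lemma 3 gives

$$|G+\chi'(0,\omega\iota D)-\bar G|^2\le|G|^2-c_1|t|^2+\omega^2=1+\eta.$$

Outside $\mathcal N$ we have $|\nabla(F_1+F_2)|\le L$. After averaging, $H$ is a valid oracle with $\delta=1+O(\eta)$ for every choice of hidden data. These estimates also give $|\nabla(F_1+F_2)|\le2$.

**Step 3: Gradients on the walls.** Suppose $|a|>3s$ or $\varrho>2s'$ at $W$. We find one unit direction in which $F_3$ has derivative at least $M/2$ almost everywhere on the $\sigma$-ball around $W$. This gives

$$\|\nabla f(W)\|_*\ge|\nabla f(W)|\ge M/2-2\ge\sqrt k.$$

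If $|a|>3s$, use the direction $(a/|a|,0)$.

If $\varrho>2s$, the middle term of $F_3$ is constant on the ball. Use the direction of $E(y)$. Lemma 9 gives

$$\langle\nabla\Gamma(y'),E(y)\rangle\ge\Gamma(y')/2-2\sigma/\eta\ge\varrho(y)/4.$$

So $\Gamma$ has derivative at least $cs$ in this direction, and the factor $s^{-2}$ suffices.

If $2s'<\varrho\le2s$, use $\hat n=n/|n|$. At any $y'$ in the ball, the point $p'$ in (7) satisfies $|y'-p'|\le\varrho(y')/\eta$. By (4),

$$\langle y'-p',\hat n(y')\rangle\ge\varrho(y')-\frac{C\varrho(y')^2}{\eta^2w}\ge\frac{\varrho(y')}2.$$

Hence $\langle\nabla\Gamma(y'),\hat n(y')\rangle\ge\eta/2$. Also $|\hat n(y')-\hat n(y)|=O(\sigma/s')=O(\eta^3)$. In the direction $\hat n(y)$, therefore, $\Gamma$ has derivative at least $\eta/4$ and $\varrho$ has derivative at least $1/2$. Both of the last two terms of $F_3$ are nondecreasing in this direction. The middle term supplies $M/2$ when $\varrho(y)\le3s/4$, and the last term supplies it otherwise.

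**Step 4: Gradients in the valley.** Now suppose $|a|\le3s$ and $\varrho\le2s'$. On the $\sigma$-ball around $W$, we have $\chi=1$, the cap in $F_2$ is inactive, and $\Gamma<s/2$. The vector

$$X=(\bar\alpha v,\ q+\omega\iota D)$$

varies by $O(\sigma/\gamma)=O(\eta)$ on this ball.

The gradient of $F_3$ there consists of $Ma/|a|$ where $|t|>2$ and $M\hat n$ where $|n|>s'$. In the first region, $\langle v,a\rangle\ge0$. In the second, Lemma 8 gives $\langle q,n\rangle\ge0$, and

$$\langle\iota D,n\rangle=\langle D,\iota^*n-V_0\rangle+\langle D,V_0\rangle\ge-R\ge-\eta|n|.$$

Averaging over the ball yields

$$\nabla f(W)=X+Z,\qquad Z\in\mathbb E,\qquad\langle X,Z\rangle\ge-O(\eta), \tag{9}$$

with $X$ now evaluated at $W$.

Assume that $|\xi|=|D|=1$ at $W$. Then $|X|^2=1+\eta+c_1|t|^2$. Moreover $|v|\ge1-|t|$, so $1-|G|^2\le2|t|$ and

$$\omega^2\le\min\{2,\ \eta+3|t|\}.$$

If $|t|\ge1/2$, the first form of Lemma 6 has $\mathrm{err}\le\zeta\le4\zeta|t|^2$. If $|t|<1/2$, then $|\bar\alpha v|\ge\sqrt3/4$, and the second form has

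$$\mathrm{err}\le7\zeta(\eta+3|t|)^2\le126\,\zeta(\eta+|t|^2).$$

Since $\zeta=c_1/300$, in both cases

$$\mathrm{err}\le\frac{\eta+c_1|t|^2}2=\frac{|X|^2-1}2\le|X|^2-|X|.$$

Equations (3) and (9) now give $\|\nabla f(W)\|_*\ge\sqrt k-O(\eta)$.

**Step 5: Counting iterates.** Fix any $W$. By Steps 3 and 4, the last inequality holds unless $W$ lies in the valley region and $|\xi|<1$ or $|D|<1$ there.

By Lemma 8, the event $|\xi|<1$ has probability at most $B^{-J}\le\eta^{\ell\kappa/222}$. In Lemma 4 we have $r<\kappa/(1+\zeta)$, so $(\ell-r)(\kappa-r)\ge\zeta^2\ell\kappa/4$. The event $|D|<1$ thus has probability $O(\eta^{\zeta^2\ell\kappa/4})$. Since $\ell\kappa\ge dk/1280$, the total probability is $O(\eta^{c_2dk})$ for an absolute $c_2>0$, uniformly in $W$.

Given a large $N$, choose the largest $J$ for which our bound $O(\eta^{-21})$ on $\beta\Delta/\delta^2$ is at most $N$. Then $\eta$ is of order $N^{-1/21}$. Outside the exceptional events,

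$$\|\nabla f(W)\|_*/\delta\ge\sqrt k-O(N^{-1/21})>\sqrt k-N^{-1/22}.$$

All instances share the oracle $H$, so the listed points are independent of $(z,V_0)$. By a union bound, the success probability averaged over the hidden data is at most $T\cdot O(N^{-c_2dk/21})$. Success with probability $2/3$ on every instance therefore forces $T\ge N^{c_2dk/22}$ for large $N$. Together with Appendix B.3, this proves Theorem 1. □
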